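\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Wtwo}{\mathsf{W}_2}
\newcommand{\ERM}{\mathsf{ERM}}
\newcommand{\DRO}{\mathsf{DRO}}
\newcommand{\MRO}{\mathsf{MRO}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
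\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\hA}{\hat{\mathbf{A}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Proof of the Regret Rates for\\ Wasserstein-Robust Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nietert and Kuhn recently determined the worst-case regret of multivariate least squares under 2-Wasserstein perturbations of size $\eps$. Over problems with condition number at most $\kappa$, the minimax rate is $\kappa\eps^2$. Minimax regret optimization and spectral-norm regularization attain it, empirical risk minimization has unbounded regret, and distributionally robust optimization (DRO) loses an explicit dimension-dependent factor. We give a short, self-contained proof of this theorem for all dimensions, radii, condition numbers, and tie-breaking rules. Bessel's inequality yields a regret stability bound with the optimal constant, which supplies half of the condition number formula and drives every upper bound. For the DRO lower bound, we choose a saddle point first and read off the data distribution from it, so that one example gives both dimension-dependent terms. The proof needs no Bures geometry, minimax theorem, strong duality, or symmetry reduction.
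\end{abstract}

\section{Introduction}
\label{sec:intro}

Wasserstein distributionally robust optimization (DRO) selects the predictor whose largest risk over a ball of distributions is smallest. A learner facing distribution shift may care more about regret, the amount by which the predictor falls short of the best one for the distribution where it is deployed. For linear regression, \citet{nk} showed that these goals lead to different rates, and they found the rates up to absolute constants. Their proof passes through the Bures geometry of second-moment matrices, matrix calculus, Sion's minimax theorem, the S-lemma, and Haar averaging. This raises a question:

\begin{quote}
\centering\emph{Can the regret rates be derived from orthogonal projection\\ and the triangle inequality, without solving a DRO problem?}
\end{quote}

We show that they can. We adopt the model of \citet{nk}. Let $p,m\geq1$, and let $\cP_2$ be the set of laws of square-integrable pairs $Z=(X,Y)\in\R^p\times\R^m$. The \emph{risk} and \emph{regret} of $\bA\in\R^{m\times p}$ under $P\in\cP_2$ are
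\[
L(\bA,P)\defeq\E_P|Y-\bA X|^2,\qquad R(\bA,P)\defeq L(\bA,P)-\inf_{\bA'}L(\bA',P),
\]
where $|\cdot|$ is the Euclidean norm. Put $\bSigma_X^P\defeq\E_P[XX^\top]$, $\bSigma_Y^P\defeq\E_P[YY^\top]$, and $\lambda_P\defeq\lambda_{\min}(\bSigma_X^P)$. The laws with $\lambda_P>0$ form the \emph{non-degenerate} class $\cP^*$. Each has a unique risk minimizer $\bA_P$, characterized by $\E_P[EX^\top]=0$ for the residual $E\defeq Y-\bA_PX$. We write $\bSigma_E^P\defeq\E_P[EE^\top]$.

An estimator $\hA$ maps a source law $S$ to a matrix $\hA[S]$, which is then evaluated at a target law $T$. Its \emph{robust regret} at $P$ is
\[
R_\eps(\hA,P)\defeq\sup\bigl\{R(\hA[S],T):\Wtwo(S,T)\leq\eps,\ P\in\{S,T\}\bigr\},
\]
where $\Wtwo$ is the 2-Wasserstein distance. For a class $\cG$, set $R_\eps(\hA,\cG)\defeq\sup_{P\in\cG}R_\eps(\hA,P)$ and $R_\eps^\star(\cG)\defeq\inf_{\hA}R_\eps(\hA,\cG)$.

\medskip\noindent\textbf{Estimators.}
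Let $\cB_\eps(S)$ be the closed $\Wtwo$-ball of radius $\eps>0$ about $S$. Empirical risk minimization (ERM), DRO, minimax regret optimization (MRO), and spectral-norm regularization (SNR) are given by\footnote{Ties may be broken arbitrarily. ERM has a solution by \eqref{eq:projection} below. The other three objectives are lower semicontinuous and coercive, so they have minimizers too. For DRO and MRO, coercivity holds because adding small independent Gaussian noise to the features produces a non-degenerate law in the ball.}
\begin{align*}
\ERM[S]&\in\argmin_{\bA}L(\bA,S),&
\DRO_\eps[S]&\in\argmin_{\bA}\sup_{Q\in\cB_\eps(S)}L(\bA,Q),\\
\SNR_\eps[S]&\in\argmin_{\bA}L(\bA,S)+\eps^2\|\bA\|_\op^2,&
\MRO_\eps[S]&\in\argmin_{\bA}\sup_{Q\in\cB_\eps(S)}R(\bA,Q).
\end{align*}

\noindent\textbf{Local guarantees.}
The condition number $\kappa_P$ is the coefficient of $\eps^2$ in the best achievable robust regret at $P$ as $\eps\downarrow0$. In Section~\ref{sec:local} we compute it and, in the same argument, show that
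\begin{equation}
\label{eq:stability}
R(\bA_P,Q)\leq\kappa_P\,\Wtwo(P,Q)^2\qquad\text{for all }P\in\cP^*,\ Q\in\cP_2.
\end{equation}
\citet[Lemma~3.1]{nk} have this bound with an extra factor of $4$. Removing the factor is what shortens the proof: the global inequality now gives the exact local upper bound, and the matching lower bound needs only one direction of perturbation.

\medskip\noindent\textbf{Global guarantees.}
Section~\ref{sec:global} establishes the main theorem of \citet[Theorem~3.4]{nk}, which gives the rates of all four estimators over $\cG(\kappa)\defeq\{P\in\cP^*:\kappa_P\leq\kappa\}$. The DRO upper bound comes from one comparison inequality, evaluated at one of two laws. The DRO lower bound comes from a source law designed to have a prescribed solution. Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
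\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Step & \citet{nk} & This paper\\
\midrule
Stability & Bures--$\Wtwo$ equivalence, Procrustes factors, sine theorem & Bessel's inequality\\
Formula for $\kappa_P$ & Auxiliary condition number, uniform Taylor expansion, Kronecker products & Stability and one explicit perturbation\\
DRO, small radius & Sion's theorem, perturbation bound for $\kappa_P$ & Comparison with $\bA_P$ at one law\\
DRO lower bound & Two constructions, Haar averaging, S-lemma duality, analysis of the dual optimizers & One construction, verified by expanding a square\\
\bottomrule
\end{tabularx}
\caption{The steps in which the two proofs differ.}
\label{tab:comparison}
\end{table}

\subsection{Related Work}

The condition number formula and all rates proved here are due to \citet{nk}, whose proof of the main theorem is the only earlier one we know. We retain the parts of it that were already short: the projection formula for regret, the comparison arguments for MRO and SNR, the large-radius DRO bound, and the rescaling argument for the minimax lower bound. Our hard instances also use their mechanism. A nearly collapsed feature receives a large coefficient, and for DRO the noise in the other responses determines how large it can be. We prove all of these steps below. Their computational and finite-sample results are separate from the main theorem and are not treated here.

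The dimension count in our stability proof is a classical fact about angles between subspaces. It appears in the first half of Lemma~A.6 of \citet{nk}, who relate it to \citet{wedin}. Our addition is to charge the rotation of the feature span only to the part of the perturbation orthogonal to the new span. The other errors involve only the complementary part, so no constant is lost.

Perturbing data along a gradient is standard in Wasserstein sensitivity analysis \citep{bartl}. \citet[Theorem~3]{fb} give a general second-order expansion of minimax regret, whose coefficient Nietert and Kuhn identify with $\kappa_P$ for least squares. Both of the latter papers use opposing perturbations, as we do.

Saddle points for Wasserstein-robust least squares were studied by \citet{kalman}. The worst-case law for a quadratic loss is known to be a linear image of the nominal law; see, e.g., \citet[Theorem~3]{altaha}. Lemma~\ref{lem:prescribe} applies this map in reverse, and its proof is the elementary sufficiency argument for trust-region problems \citep{more}.

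\subsection{Preliminaries}

\noindent\textbf{Notation.}
For random vectors, $\langle U,V\rangle\defeq\E[U^\top V]$ and $\|U\|^2\defeq\langle U,U\rangle$. For matrices, $\|\cdot\|_\op$ is the operator norm and $\preceq$ is the semidefinite order. The symbol $\asymp$ denotes equality up to absolute constant factors. Blocks of dimension zero are omitted.

\medskip\noindent\textbf{Couplings.}
The distance $\Wtwo(P,Q)$ is the minimum of $\|Z-Z'\|$ over $Z\sim P$ and $Z'\sim Q$, and it satisfies the triangle inequality \citep{villani}. If $Z$ is already given, a minimizing $Z'$ exists on an extension of the probability space: sample it from an optimal coupling, conditionally on $Z$.

\medskip\noindent\textbf{Regret as a projection.}
Let $(X,Y)\sim Q\in\cP_2$, and let $\Pi$ be the orthogonal projection in $L^2$ onto the linear span of the coordinates of $X$. We apply $\Pi$ to random vectors coordinatewise, so it commutes with deterministic matrices. By Pythagoras,
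\begin{equation}
\label{eq:projection}
R(\bA,Q)=\|\Pi Y-\bA X\|^2=\|\Pi(Y-\bA X)\|^2.
\end{equation}
Define the seminorm $\|\bB\|_Q\defeq(\E_Q|\bB X|^2)^{1/2}$, so that $R(\bA,Q)=\|\bA-\bA_Q\|_Q^2$ when $Q\in\cP^*$. From $\bSigma_X^Q\succeq\lambda_Q\bI$ and from the triangle inequality under an optimal coupling, respectively,
\begin{equation}
\label{eq:seminorm}
\|\bB\|_Q\geq\sqrt{\lambda_Q}\,\|\bB\|_\op,\qquad
\bigl|\|\bB\|_Q-\|\bB\|_{Q'}\bigr|\leq\|\bB\|_\op\Wtwo(Q,Q').
\end{equation}

\section{Regret Stability and the Condition Number}
\label{sec:local}

We first consider a single reference law $P$, and put
\[
R_\eps^\star(P)\defeq\inf_{\bA}\sup_{Q\in\cB_\eps(P)}R(\bA,Q).
\]
Every estimator has $R_\eps(\hA,P)\geq R_\eps^\star(P)$, since the source may be $P$. Constant estimators approach this value, so it equals $R_\eps^\star(\{P\})$.

\begin{definition}
The \emph{condition number} of $P\in\cP^*$ is $\kappa_P\defeq\limsup_{\eps\downarrow0}\eps^{-2}R_\eps^\star(P)$.
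\end{definition}

\begin{theorem}[Condition number formula]
\label{thm:formula}
For $P\in\cP^*$, the limit superior above is a limit, and
\[
\kappa_P=\lambda_{\max}(\bK_P),\qquad\text{where}\quad\bK_P\defeq\bI_m+\bA_P\bA_P^\top+\bSigma_E^P/\lambda_P.
\]
\end{theorem}

The upper bound in this theorem holds at every radius, by the following lemma.

\begin{lemma}[Sharp regret stability]
\label{lem:stability}
If $P\in\cP^*$ and $Q\in\cP_2$, then $R(\bA_P,Q)\leq\lambda_{\max}(\bK_P)\Wtwo(P,Q)^2$.
\end{lemma}

\begin{proof}
Couple $(X,Y)\sim P$ and $(X+U,Y+V)\sim Q$ optimally, and let $E=Y-\bA_PX$. Set $\bar X\defeq(\bSigma_X^P)^{-1/2}X$. Let $\bar E$ list an orthonormal basis for the span of the coordinates of $E$, so that $E=\bC\bar E$ with $\bC\bC^\top=\bSigma_E^P$. Since $\E[EX^\top]=0$, the coordinates of $(\bar X,\bar E)$ are orthonormal in $L^2$.

Let $\Pi$ project onto the span of the coordinates of $X+U$, and let $\Pi^\perp$ be the complementary projection. This span has an orthonormal basis $\xi_1,\dots,\xi_n$ with $n\leq p$. Bessel's inequality for each $\xi_j$ gives
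\[
\|\Pi\bar X\|^2+\|\Pi\bar E\|^2=\sum_{j=1}^n\Bigl(\bigl|\E[\xi_j\bar X]\bigr|^2+\bigl|\E[\xi_j\bar E]\bigr|^2\Bigr)\leq p=\|\bar X\|^2.
\]
Subtracting $\|\Pi\bar X\|^2$ and using $\Pi^\perp(X+U)=0$, we get
\begin{equation}
\label{eq:bessel}
\lambda_P\|\Pi\bar E\|^2\leq\lambda_P\|\Pi^\perp\bar X\|^2\leq\|\Pi^\perp X\|^2=\|\Pi^\perp U\|^2.
\end{equation}
The residual of $\bA_P$ on the perturbed data is
\[
V-\bA_PU+E=\bF\begin{pmatrix}V\\U\\\sqrt{\lambda_P}\,\bar E\end{pmatrix},
\qquad
\bF\defeq\begin{pmatrix}\bI_m&-\bA_P&\bC/\sqrt{\lambda_P}\end{pmatrix}.
\]
As $\bF\bF^\top=\bK_P$, equations \eqref{eq:projection} and \eqref{eq:bessel} yield
\[
R(\bA_P,Q)\leq\lambda_{\max}(\bK_P)\bigl(\|\Pi V\|^2+\|\Pi U\|^2+\lambda_P\|\Pi\bar E\|^2\bigr)
\leq\lambda_{\max}(\bK_P)\bigl(\|V\|^2+\|U\|^2\bigr).\qedhere
\]
\end{proof}

Appendix~\ref{app:local} completes the proof of Theorem~\ref{thm:formula} by moving $P$ forward and backward along one direction. The theorem and the lemma together give \eqref{eq:stability}. We will also use three consequences of the formula:
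\begin{equation}
\label{eq:kappa-bounds}
\|\bA_P\|_\op^2\leq\kappa_P-1,\qquad
\|\bSigma_E^P\|_\op\leq(\kappa_P-1)\lambda_P,\qquad
\kappa_P\leq1+\|\bSigma_Y^P\|_\op/\lambda_P.
\end{equation}
The last holds because $\bSigma_Y^P=\bA_P\bSigma_X^P\bA_P^\top+\bSigma_E^P\succeq\lambda_P(\bK_P-\bI_m)$. It lets us bound the condition number of a hard instance without computing its regression coefficients.

\section{Regret Bounds at Every Radius}
\label{sec:global}

Each upper bound compares the estimator's objective at its own output with the objective at $\bA_P$. The proofs share the following setup. Fix $P\in\cP^*$ and a source--target pair with $\Wtwo(S,T)\leq\eps$ and $P\in\{S,T\}$. Let $\hA$ be the output at $S$, and write
\[
\bB\defeq\hA-\bA_P,\qquad\delta\defeq\sqrt{\kappa_P}\,\eps,\qquad w_Q\defeq\Wtwo(P,Q).
\]
Then $w_S+w_T\leq\eps$, and hence $w_Q+w_T\leq2\eps$ for $Q\in\cB_\eps(S)$. The triangle inequality in \eqref{eq:projection}, followed by \eqref{eq:stability}, shows that for every $Q\in\cP_2$,
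\begin{equation}
\label{eq:transfer}
\Bigl|\sqrt{R(\hA,Q)}-\|\bB\|_Q\Bigr|\leq\sqrt{R(\bA_P,Q)}\leq\sqrt{\kappa_P}\,w_Q.
\end{equation}

\begin{lemma}[MRO and SNR bounds]
\label{lem:mro-snr}
For $P\in\cP^*$ and $\eps>0$,
\[
R_\eps(\MRO_\eps,P)\leq4\kappa_P\eps^2,\qquad R_\eps(\SNR_\eps,P)\leq16\kappa_P\eps^2.
\]
\end{lemma}

\begin{proof}
For MRO, optimality and $T\in\cB_\eps(S)$ give $R(\hA,T)\leq\sup_{Q\in\cB_\eps(S)}R(\bA_P,Q)$. This is at most $4\delta^2$ by \eqref{eq:stability}.

For SNR, optimality, \eqref{eq:stability}, and \eqref{eq:kappa-bounds} give
\[
R(\hA,S)+\eps^2\|\hA\|_\op^2\leq R(\bA_P,S)+\eps^2\|\bA_P\|_\op^2\leq2\delta^2,
\]
so $R(\hA,S)^{1/2}+\eps\|\hA\|_\op\leq2\delta$. Now apply \eqref{eq:transfer} at $T$ and at $S$, with \eqref{eq:seminorm} in between:
\[
\sqrt{R(\hA,T)}\leq\sqrt{R(\hA,S)}+\eps\|\bB\|_\op+\sqrt{\kappa_P}\,(w_S+w_T)
\leq2\delta+\eps\|\bA_P\|_\op+\delta\leq4\delta.\qedhere
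\]
\end{proof}

For DRO we recover the effective-rank bound of \citet[Lemma~3.3]{nk}.

\begin{lemma}[DRO upper bound]
\label{lem:dro-upper}
Let $P\in\cP^*$ and $\eps>0$. Set $s\defeq\kappa_P-1$ and $r\defeq\tr(\bSigma_E^P)/\|\bSigma_E^P\|_\op\leq m$, with $r\defeq0$ if the residual vanishes. Then
\[
R_\eps(\DRO_\eps,P)\leq\Bigl(16\sqrt{rs+\min\{p,r\}s^2}+196\kappa_P\Bigr)\eps^2.
\]
\end{lemma}

The proof, in Appendix~\ref{app:dro-upper}, looks at a law that is nearly worst for $\bA_P$. There, the DRO solution must do almost as well as $\bA_P$, so its regret is small by \eqref{eq:stability}. At small radii this bound carries over to the target. At large radii it suffices to bound the variation in the risk of $\bA_P$.

A lower bound for DRO requires a source at which the solution is known. The next lemma produces one by taking a gradient step, in the data, away from the intended least favorable law.

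\begin{lemma}[Prescribing the DRO solution]
\label{lem:prescribe}
Let $Z\sim Q\in\cP^*$ and $\bM\defeq\begin{pmatrix}-\bA_Q&\bI_m\end{pmatrix}$, so that $E=\bM Z$ is the residual. Suppose that $\eta\geq1+\|\bA_Q\|_\op^2$ and that $D\defeq\bM^\top E/\eta$ satisfies $\|D\|=\eps$. If $S$ is the law of $Z-D$, then $\bA_Q$ is the unique DRO solution at $S$ with radius $\eps$.
\end{lemma}

\begin{proof}
Clearly $Q\in\cB_\eps(S)$. Any $Q'\in\cB_\eps(S)$ is the law of some $Z+H$ with $\|D+H\|\leq\eps$. Since $\|\bM\|_\op^2=1+\|\bA_Q\|_\op^2\leq\eta$,
\[
L(\bA_Q,Q')-L(\bA_Q,Q)=2\eta\langle D,H\rangle+\|\bM H\|^2\leq\eta\bigl(\|D+H\|^2-\|D\|^2\bigr)\leq0.
\]
So the worst-case risk of $\bA_Q$ is $L(\bA_Q,Q)$. Every other matrix has strictly larger risk already at $Q$.
\end{proof}

We can now state the main theorem.

\begin{theorem}[Worst-case rates; {\citealp[Theorem~3.4]{nk}}]
\label{thm:main}
Let $\eps>0$, $\kappa\geq1$, and $\cG=\cG(\kappa)$. For every choice of minimizers,
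\[
\kappa\eps^2\leq R_\eps^\star(\cG)\leq R_\eps(\MRO_\eps,\cG)\leq4\kappa\eps^2,\qquad
R_\eps(\SNR_\eps,\cG)\leq16\kappa\eps^2,
\]
whereas $R_\eps(\ERM,\cG)=\infty$ and
\[
R_\eps(\DRO_\eps,\cG)\asymp\Bigl(\sqrt{\min\{p,m\}}\,(\kappa-1)+\sqrt{m(\kappa-1)}+\kappa\Bigr)\eps^2.
\]
For $\kappa\geq2$ and $p\geq m$, the DRO rate is $\sqrt m\,\kappa\eps^2$.
\end{theorem}

The upper bounds are Lemmas~\ref{lem:mro-snr} and~\ref{lem:dro-upper}, and Appendix~\ref{app:main} supplies the lower bounds. The ERM and DRO examples rest on the same planar fact: the point $(1,0)$ lies within distance $1$ of the line $y=ax$, however large $a$ is. Thus a response that vanishes under the target can appear to have slope $a$ under the source. ERM accepts any such slope. Lemma~\ref{lem:prescribe} shows that DRO accepts it as long as $1+a^2\leq\eta$, and noise in the remaining responses makes $\eta$ large.

\section{Concluding Remarks}

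The population theory of Wasserstein-robust least squares follows from two short $L^2$ computations, Lemmas~\ref{lem:stability} and~\ref{lem:prescribe}, together with direct comparisons. The first also gives the condition number a non-asymptotic meaning: $\kappa_P$ is the smallest constant for which \eqref{eq:stability} holds for all $Q$. The argument places $R_\eps^\star(\cG(\kappa))$ between $\kappa\eps^2$ and $4\kappa\eps^2$, and we have not determined its exact value.

\appendix

\section{Remaining Proofs for Section~\ref{sec:local}}
\label{app:local}

\subsection{The Local Lower Bound (Proof of Theorem~\ref{thm:formula})}

Write $\bA\defeq\bA_P$, $\lambda\defeq\lambda_P$, and $k\defeq\lambda_{\max}(\bK_P)$. Lemma~\ref{lem:stability} gives $R_\eps^\star(P)\leq k\eps^2$. We show that $R_\eps^\star(P)\geq k\eps^2-O(\eps^3)$ as $\eps\downarrow0$. All implied constants in this proof depend only on $P$.

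Choose unit vectors $u,v$ with $\bK_Pu=ku$ and $\bSigma_X^Pv=\lambda v$. For $(X,Y)\sim P$ with residual $E$, set $x\defeq v^\top X$ and $\zeta\defeq u^\top E$. We perturb along the gradient of the product $x\zeta$ with respect to $(X,Y)$, namely
\[
U\defeq\zeta v-x\bA^\top u,\qquad V\defeq xu.
\]
Since $\E[x\zeta]=0$ and $\E[x^2]=\lambda$,
\[
\|U\|^2+\|V\|^2=u^\top\bSigma_E^Pu+\lambda|\bA^\top u|^2+\lambda=\lambda k.
\]
Let $Q_t$ be the law of $(X+tU,Y+tV)$. Then $Q_{\pm\tau}\in\cB_\eps(P)$ for $\tau\defeq\eps/\sqrt{\lambda k}$. Also $\bSigma_X^{Q_t}=\bSigma_X^P+O(t)$, so $Q_t\in\cP^*$ for small $t$, and its normal equation reads
\[
(\bA_{Q_t}-\bA)\bSigma_X^{Q_t}
=\E\bigl[(E+t(V-\bA U))(X+tU)^\top\bigr]
=t\E\bigl[EU^\top+(V-\bA U)X^\top\bigr]+O(t^2).
\]
In particular $\bA_{Q_t}-\bA=O(t)$, so we may replace $\bSigma_X^{Q_t}$ by $\bSigma_X^P$ on the left. Multiplying by $u^\top$ and $v$ gives
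\[
\lambda\,u^\top(\bA_{Q_t}-\bA)v
=t\E\bigl[(\zeta v-x\bA^\top u)^\top U+xu^\top V\bigr]+O(t^2)
=t\lambda k+O(t^2).
\]
Hence $\|\bA_{Q_\tau}-\bA_{Q_{-\tau}}\|_\op\geq2k\tau-O(\tau^2)$. Any matrix $\bA'$ is at least half this distance from one of the two, so \eqref{eq:seminorm} yields
\[
\max_{t=\pm\tau}R(\bA',Q_t)\geq\bigl(\lambda-O(\tau)\bigr)\bigl(k\tau-O(\tau^2)\bigr)^2=k\eps^2-O(\eps^3).
\]
The right-hand side does not depend on $\bA'$, which proves the claim.\qed

\section{Remaining Proofs for Section~\ref{sec:global}}

\subsection{DRO Upper Bound (Proof of Lemma~\ref{lem:dro-upper})}
\label{app:dro-upper}

Use the setup of Section~\ref{sec:global} with $\hA=\DRO_\eps[S]$. The risk of $\bA_P$ is bounded on $\cB_\eps(S)$, because second moments are. Choose $Q\in\cB_\eps(S)$ at which this risk is within $\delta^2$ of its supremum. By optimality of $\hA$,
\begin{equation}
\label{eq:compare}
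L(\hA,Q')\leq L(\bA_P,Q)+\delta^2\qquad\text{for all }Q'\in\cB_\eps(S).
\end{equation}

\noindent\textbf{Small radius.}
Suppose $4\eps\leq\sqrt{\lambda_P}$. Taking $Q'=Q$ in \eqref{eq:compare} gives $R(\hA,Q)\leq R(\bA_P,Q)+\delta^2\leq5\delta^2$. Hence $\|\bB\|_Q\leq(\sqrt5+2)\delta$ by \eqref{eq:transfer}. By \eqref{eq:seminorm}, both $\|\bB\|_Q$ and $\|\bB\|_T$ differ from $\|\bB\|_P$ by at most $2\eps\|\bB\|_\op\leq\frac12\|\bB\|_P$. Thus $\|\bB\|_T\leq3\|\bB\|_Q$, and \eqref{eq:transfer} gives
\[
\sqrt{R(\hA,T)}\leq3(\sqrt5+2)\delta+\delta\leq14\delta.
\]

\noindent\textbf{Large radius.}
Suppose $\sqrt{\lambda_P}<4\eps$. Let $Z\sim P$, $\bM\defeq\begin{pmatrix}-\bA_P&\bI_m\end{pmatrix}$, $E=\bM Z$, and $\Gamma\defeq\|\bM^\top E\|$. Replacing $Z$ by $Z+H$ changes the risk of $\bA_P$ by $2\langle\bM^\top E,H\rangle+\|\bM H\|^2$. As $\|\bM\|_\op^2\leq\kappa_P$, this change lies between $-2\Gamma\|H\|$ and $2\Gamma\|H\|+\kappa_P\|H\|^2$. Coupling $P$ optimally with $Q$ and with $T$, we obtain
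\[
L(\bA_P,Q)-L(\bA_P,T)\leq2\Gamma(w_Q+w_T)+\kappa_Pw_Q^2\leq4\Gamma\eps+4\delta^2.
\]
Taking $Q'=T$ in \eqref{eq:compare} therefore gives
\[
R(\hA,T)\leq R(\bA_P,T)+4\Gamma\eps+5\delta^2\leq4\Gamma\eps+6\delta^2.
\]
It remains to bound $\Gamma^2=\tr(\bSigma_E^P)+\tr(\bA_P^\top\bSigma_E^P\bA_P)$ using \eqref{eq:kappa-bounds}. The first term is at most $rs\lambda_P$. The second is at most $s\tr(\bSigma_E^P)\leq rs^2\lambda_P$. It is also at most $ps^2\lambda_P$, being the trace of a $p\times p$ matrix of norm at most $s^2\lambda_P$. Hence $\Gamma\leq4\eps\sqrt{rs+\min\{p,r\}s^2}$, and the lemma follows.\qed

\subsection{Worst-Case Rates (Proof of Theorem~\ref{thm:main})}
\label{app:main}

Write $s\defeq\kappa-1$ and $q\defeq\min\{p,m\}$. We prove the three lower bounds and then collect the rates.

\medskip\noindent\textbf{Minimax lower bound.}
Let $X\sim\cN(0,\bI_p)$ and $Y=(\sqrt s\,X_1,0,\dots,0)$, and let $P_c$ be the law of $(cX,cY)$ for $c>0$. Theorem~\ref{thm:formula} gives $\kappa_{P_c}=\kappa$. Dilation by $c$ multiplies distances by $c$ and regrets by $c^2$, so the same theorem gives
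\begin{equation}
\label{eq:minimax-lower}
R_\eps^\star(\cG)\geq R_\eps^\star(P_c)=c^2R_{\eps/c}^\star(P_1)\longrightarrow\kappa\eps^2\qquad(c\to\infty).
\end{equation}

\noindent\textbf{ERM lower bound.}
From now on, let $(W,N,G)\in\R\times\R^{p-1}\times\R^{m-1}$ have independent $\cN(0,\eps^2)$ coordinates. For $a>0$, put $W_a\defeq W/(1+a^2)$. The point $(W_a,aW_a)$ is the orthogonal projection of $(W,0)$ onto the line $y=ax$, so
\begin{equation}
\label{eq:line}
\|(W_a,aW_a)-(W,0)\|\leq\|W\|=\eps.
\end{equation}
Take the target $X=(W,N)$, $Y=0$, which has condition number $1$. By \eqref{eq:line}, the non-degenerate source $X=(W_a,N)$, $Y=(aW_a,0,\dots,0)$ is within distance $\eps$ of it. At this source ERM returns the predictor $X\mapsto(aX_1,0,\dots,0)$, whose target regret is $a^2\eps^2$. Since $a$ is arbitrary, $R_\eps(\ERM,\cG)=\infty$.

\medskip\noindent\textbf{DRO lower bound.}
Set $b\defeq\sqrt{s/2}$ and $\eta\defeq\sqrt{(m-1)b^2+(q-1)b^4}$. We claim that
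\begin{equation}
\label{eq:dro-lower}
R_\eps(\DRO_\eps,\cG)\geq(\eta-1)\eps^2.
\end{equation}
By \eqref{eq:minimax-lower} we may assume $\eta>\kappa$, and then $a\defeq\sqrt{\eta-1}>b$. Let $\bJ\in\R^{(m-1)\times(p-1)}$ have $q-1$ ones on its main diagonal and zeros elsewhere. Define three laws by
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lll}
Q:&X=(W_a,\ N),&Y=(aW_a,\ b\bJ N+bG),\\
S:&X=(W_a,\ N+\eta^{-1}b^2\bJ^\top G),\quad&Y=(aW_a,\ b\bJ N+(1-\eta^{-1})bG),\\
T:&X=(W,\ N+\eta^{-1}b^2\bJ^\top G),&Y=(0,\ b\bJ N+(1-\eta^{-1})bG).
\end{array}
\]
We apply Lemma~\ref{lem:prescribe} to the non-degenerate law $Q$. Its optimal predictor and residual satisfy
\[
\bA_Q=\begin{pmatrix}a&0\\0&b\bJ\end{pmatrix},\qquad E=(0,bG),\qquad
\bM^\top E=\bigl((0,-b^2\bJ^\top G),\,(0,bG)\bigr).
\]
Thus $1+\|\bA_Q\|_\op^2=\eta$ and $\|\bM^\top E\|=\eta\eps$. Subtracting $\bM^\top E/\eta$ from the pair defining $Q$ gives the pair defining $S$. Hence $\DRO_\eps[S]=\bA_Q$ under every tie-breaking rule.

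Next, $\Wtwo(S,T)\leq\eps$ by \eqref{eq:line}. Independence of $W,N,G$ and $\eta>1$ give $\bSigma_X^T\succeq\eps^2\bI_p$ and $\bSigma_Y^T\preceq2b^2\eps^2\bI_m$. So $\kappa_T\leq1+2b^2=\kappa$ by \eqref{eq:kappa-bounds}, and $T\in\cG$.

Under $T$ the first response is zero, while $\bA_Q$ predicts $aW$ for it. Setting the first row of $\bA_Q$ to zero thus lowers the target risk by $a^2\eps^2$. Therefore $R(\bA_Q,T)\geq a^2\eps^2=(\eta-1)\eps^2$, which proves \eqref{eq:dro-lower}.

\medskip\noindent\textbf{Collecting the rates.}
The claims for $R_\eps^\star(\cG)$, MRO, and SNR follow from \eqref{eq:minimax-lower} and Lemma~\ref{lem:mro-snr}. For DRO, put $\rho\defeq\eps^{-2}R_\eps(\DRO_\eps,\cG)$ and $h\defeq\sqrt{ms+qs^2}$. By \eqref{eq:minimax-lower} and \eqref{eq:dro-lower}, we have $1\leq\kappa\leq\rho$ and $\eta\leq\rho+1\leq2\rho$. Moreover,
\[
h^2=(m-1)s+(q-1)s^2+s\kappa\leq4\eta^2+\kappa^2,
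\]
so $h+\kappa\leq2\eta+2\kappa\leq6\rho$. Together with Lemma~\ref{lem:dro-upper}, where $r\leq m$ and $\kappa_P\leq\kappa$, this gives
\[
\tfrac16(h+\kappa)\leq\rho\leq16h+196\kappa.
\]
Since $h\asymp\sqrt q\,s+\sqrt{ms}$, this is the stated rate. Finally, if $p\geq m$ and $\kappa\geq2$, then $h=\sqrt{ms\kappa}\asymp\sqrt m\,\kappa$.\qed

\end{document}
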